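\documentclass[11pt]{amsart}

\usepackage{amsmath, amssymb, amsthm}

\newcommand{\ruleset}[1]{\textsc{#1}}
\newcommand{\cclass}[1]{\ensuremath{\mathord{\rm #1}}}
\newcommand{\gDistance}[2]{\ruleset{Graph\-Distance}\ensuremath{(#1,#2)}}
\newcommand{\Z}{\mathbb{Z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{openProblem}{Open Problem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Distance Games Can Be Hard on an Empty Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a distance game, two players take turns colouring vertices of a graph, with certain distances between coloured vertices forbidden. Hardness proofs for these games encode an instance in the shape of the graph or in pieces already placed on it. We show that the size of the board is enough. There is a finite set $S$ such that, when the only restriction is that vertices of the same colour may not be at a distance in $S$, deciding the winner on the uncoloured path with $n$ vertices is \cclass{EXPSPACE}-complete for $n$ given in binary. More generally, if membership of $m$ in a set $A$ is decidable in space $O(m^{1/20})$, then for a suitable finite $S$ and constant $c$, the first player wins on the uncoloured path with $n\ge c$ vertices exactly when $n=cm+17$ with $m\in A$. It is undecidable whether a given finite $S$ has eventually periodic outcomes on paths.
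\end{abstract}
\maketitle

\section{Introduction}

We first recall the rules of distance games and what is known about their complexity. We then state our results on starting positions, describe the ideas behind the reduction, and lay out the plan of the paper.

\subsection{Distance Games on Paths}

The following family of placement games is due to Huntemann and Nowakowski \cite{HN}. We use the notation of Burke, Heubach, Huggan, and Huntemann \cite{BHHH}.

\begin{definition}
Let $D$ and $S$ be sets of positive integers. In \gDistance{D}{S}, Blue and Red alternately put a piece of their own colour on an empty vertex of a graph. The distance between pieces of different colours may not lie in $D$, and the distance between pieces of the same colour may not lie in $S$. A player who cannot move loses.
\end{definition}

The classical examples are \ruleset{Col} ($D=\varnothing$, $S=\{1\}$), \ruleset{Snort} ($D=\{1\}$, $S=\varnothing$), and \ruleset{Node-Kayles} ($D=S=\{1\}$).

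In this paper $D=\varnothing$, the set $S$ is finite, the board starts out uncoloured, and Blue moves first. We identify a path with an interval of integers. A set of integers is \emph{legal} if no two of its elements differ by a member of $S$. Thus the players pick distinct numbers from $\{1,\dots,n\}$, and each has to keep his or her own set legal. We write
\[
\mathcal W(S)=\{n : \text{Blue wins on the uncoloured path with $n$ vertices}\}.
\]

One might expect $\mathcal W(S)$ to be eventually periodic. The legal positions on paths form a regular language, which has been used to enumerate them for several distance games \cite{HuntemannNash}. Also, \ruleset{Node-Kayles} on paths is \ruleset{Dawson's Chess}, whose values have eventual period $34$ \cite{GuySmith}.

\subsection{Computational Complexity of Starting Positions}

Schaefer \cite{Schaefer} proved that \ruleset{Node-Kayles} and \ruleset{Snort} are \cclass{PSPACE}-complete. So is \ruleset{Col}, on uncoloured graphs \cite{Fenner} as well as on partially coloured planar graphs \cite{BurkeHearn} and triangular grids \cite{BurkeTennenhouse}. In \cite{BHHH}, hardness was extended to the games in which one of $D$ and $S$ is $\{1,\dots,r\}$ and contains the other. All of these reductions build a special graph, a special colouring, or both. As is pointed out in \cite{BHHH}, who wins from the starting position is a separate question. For \ruleset{NoGo}, hardness was recently obtained for positions that can be reached from an empty grid \cite{NoGo}, but there too the pieces carry the instance.

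On an empty path the only input is $n$. Our main result says that the winner can nevertheless depend on $n$ in an essentially arbitrary way, subject to a space bound.

\begin{theorem}\label{thm:main}
Let $A$ be a set of positive integers such that membership of $m$ in $A$ can be decided in deterministic space $O(m^{1/20})$. Then there are a finite set $S$ and a positive integer $c$ such that, for all $n\ge c$,
\[
n\in\mathcal W(S)\quad\Longleftrightarrow\quad n=cm+17\ \text{ for some } m\in A.
\]
\end{theorem}

For example, there is a distance game in which the first player wins on a long empty path exactly when $(n-17)/c$ is a prime. We have not optimized the exponent $1/20$, but some polynomial space bound is necessary, since a search of the game tree decides membership in $\mathcal W(S)$ in space $O(n\log n)$.

\begin{corollary}\label{cor:exp}
There is a finite set $S$ for which deciding the winner of \gDistance{\varnothing}{S} on the uncoloured path with $n$ vertices, given $n$ in binary, is \cclass{EXPSPACE}-complete.
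\end{corollary}

\begin{corollary}\label{cor:undec}
Given a finite set $S$, it is undecidable whether $\mathcal W(S)$ is finite, and whether it is eventually periodic. Both problems are $\Sigma^0_2$-complete.
\end{corollary}

The closest earlier results that we know of concern heap games and tilings. Fink \cite{Fink} and Larsson and W\"astlund \cite{LW} showed that translation-invariant games on several heaps can perform universal computation. Gottesman and Irani \cite{GI} gave a fixed tiling problem that is \cclass{NEXP}-complete when the only input is the size of the square. The sets $S$ that we construct are very large, and our hardness results do not apply to \ruleset{Col} itself.

\subsection{Reduction Strategy}

Since no gadgets can be placed on the board, the players must be induced to build them. A player needs to place as many pieces as possible, so we design the largest legal sets. There are three difficulties.

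\begin{itemize}
\item \textbf{Order}: A player may move anywhere at any time. We show that a game in which points are claimed in any order, with a goal checked by a finite automaton, can simulate an alternating Turing machine.
\item \textbf{Location}: The rules do not distinguish one vertex from another. We choose $S$ so that every largest legal set lies in a translate or reflection of one periodic set, where it records a run of an automaton. On boards of the right length, an accepting run is worth one extra move.
\item \textbf{Symmetry}: Red can try to build a shifted or reflected copy of whatever Blue builds. We add conditions to the automaton so that, on those boards, Blue's accepted configuration meets all of Red's.
\end{itemize}

Several ingredients are adapted from earlier work. Letting two players write out a computation table is the idea of domino-tiling games \cite{Chlebus}, and a counter that measures the board appears in \cite{GI}. Chains of threats are a standard way to impose an order of play in Maker--Breaker games; see for example \cite{RW}. Games with a regular goal in which the word is written from left to right are studied in \cite{MT}. Sidon sets were used to embed arbitrary graphs in Cayley graphs and circulants in \cite{BS,CGV}.

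\subsection{Outline}

Section~\ref{sec:mirror} disposes of the boards on which Red wins by symmetry. Section~\ref{sec:claim} simulates Turing machines by claiming games. In Section~\ref{sec:construction} we turn a claiming game into a set $S$ and a period $P$, and in Section~\ref{sec:largest} we describe the largest legal sets. The winner is then determined in Sections~\ref{sec:near} ($n-1$ close to a multiple of $P$) and~\ref{sec:far} (the other lengths). Section~\ref{sec:proofs} derives the results stated above, and we end with open problems.

\section{Cycles and paths of even order}\label{sec:mirror}

The simplest cases show what the construction has to overcome.

\begin{proposition}\label{prop:mirror}
Red wins \gDistance{\varnothing}{S} on every uncoloured path with an even number of vertices. If $S\neq\varnothing$, she also wins on every uncoloured cycle with more than $2\min S$ vertices.
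\end{proposition}

\begin{proof}
Suppose that it is Blue's turn, that an automorphism $\sigma$ of order two interchanges the blue and red pieces, and that Blue may not play at any fixed point of $\sigma$. Then Red wins by answering each move $v$ with $\sigma(v)$. On an even path we use the reflection, and on an even cycle the antipodal map. On an odd cycle, let Blue's first move be $0$ and let $s=\min S$. Red answers at $2s$ and uses $\sigma(x)=2s-x$. The only fixed point is $s$, which is forbidden to Blue.
\end{proof}

On an odd path, copying fails only at the central vertex. Hence Blue can never guarantee more than a one-piece lead, and all of our counts will have to be exact.

\section{Claiming games}\label{sec:claim}

We identify subsets of $\{1,\dots,j\}$ with binary words of length $j$.

\begin{definition}
A \emph{goal language} is a regular language $M\subseteq\{0,1\}^*$ in which every word contains a $1$. In the \emph{claiming game for $M$ on $j$ points}, Maker and Breaker alternately claim free points of $\{1,\dots,j\}$. Maker starts, and Breaker is allowed to pass. Maker wins if, after one of his moves, the set of all his points belongs to $M$. If this never happens, Breaker wins.
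\end{definition}

The language $M$ need not be closed under supersets, so a superfluous point can hurt Maker. We reach claiming games through a game in which the order of play is prescribed.

\begin{definition}
A \emph{configuration of length $N$} is a pair $(u_1,u_2)$ of words over $\{0,1,2\}$ of length at most $N$, called \emph{tapes}. We pad both with blanks and read them in parallel, as one word of length $N$. A \emph{veto game} is given by three disjoint regular sets $F,G_1,G_2$ of configurations, where $F$ contains no empty configuration and tape $\tau$ is not full in any member of $G_\tau$.

Play starts with empty tapes. At a configuration in $G_\tau$, Breaker vetoes one digit and Maker appends one of the other two to tape $\tau$. Maker wins on reaching $F$, and loses on reaching a configuration outside $F\cup G_1\cup G_2$.
\end{definition}

\begin{lemma}\label{lem:machine}
Suppose that a one-tape alternating Turing machine accepts a set $A$ of positive integers $m$, written in binary, in time $O(m^{1/5})$. From the machine one can compute a veto game and an integer $d$ such that Maker wins at length $N$ only if $N=dm$ with $m\in A$, and he does win at length $dm$ for all sufficiently large $m\in A$.
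\end{lemma}

\begin{proof}
We may assume that each non-halting configuration of the machine has two successors, possibly equal.

\emph{The table.} Tape 1 will hold a table, written row after row as a sequence of cells $1,2,\dots$. Each cell is coded by $d$ binary digits. It consists of a \emph{content}, an \emph{existential bit}, and a \emph{universal bit}, which is the last digit. The content comprises an end-of-row flag, a mark flag, a counter digit, a borrow bit, a tape symbol and, in the scanned cell, a machine state.

Row 0 has a width $W\ge3$ of Maker's choice. Only its last cell has the end-of-row flag, and exactly one cell is marked, say the $p$th. Its counter digits spell an arbitrary number $y$, least significant digit first, and its borrow bits are zero. Its tape symbols copy the flags and counter digits, and the head is on the first cell in the initial state.

The machine that we simulate first computes
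\[
m^*=(y+2)W+p
\]
deterministically, and then runs the given machine on $m^*$. It rejects if it needs more than $W$ cells, and its halting configurations repeat. Each later row copies the flags of the row above, subtracts one from the counter, and advances the machine by one step. The borrow bit of a cell is the borrow leaving that cell. The machine's choice is read from the existential or universal bit of the scanned cell, according to the state. Thus the content of cell $i>W$ is a fixed function of the cells
\[
i-1,\quad i-W-1,\quad i-W,\quad i-W+1,
\]
where cell $0$ is blank. A borrow first leaves the end of a row in row $y+1$. The next marked cell, which we call the \emph{stop cell}, is therefore cell number $m^*$.

\emph{The rules.} A digit $2$ on tape 1 ends the game. Maker loses if it is the last digit of a cell, and wins otherwise. In effect, Breaker chooses the universal bits. At all other digits of tape 1 she must veto $2$, so Maker chooses those.

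Tape 2 serves as a pointer, and its digits are ignored. After each cell $i\ge W$ is completed on tape 1, we append $d$ digits to tape 2. To see that this rule is regular, let $i=\lfloor |u_1|/d\rfloor$ and $j=\lfloor |u_2|/d\rfloor$. Once row 0 is complete we have $i-j\in\{W-1,W\}$, and tape 2 is to be extended exactly when $i-j=W$. A finite automaton can tell these two cases apart by parity, since $W$ is the position of the first end-of-row flag.

The format of row 0 is checked when that row is completed. When a cell $i>W$ has just been completed, we have $j=i-W$. An automaton reading both tapes can then locate the cells $j-1,j,j+1,i-1,i$ and check the content of cell $i$. Maker loses if a check fails. When tape 1 is filled with binary digits, he wins if the last check succeeds, the tape ends exactly with the stop cell, and an accepting state has occurred. Otherwise he loses. All these tests are regular. Their effect on unreachable configurations is immaterial.

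\emph{Correctness.} The number $m^*$ is fixed by row 0, before the machine makes any choice. If $N\ne dm^*$, Maker cannot win. If $m^*\notin A$, Breaker chooses the universal bits so that the machine never accepts.

Conversely, let $m\in A$ be large. Maker takes $W=\lceil m^{1/4}\rceil$ and chooses $y$ and $1\le p\le W$ with $m^*=m$. Then $y\sim m^{3/4}$, so $y$ fits in the counter. The value $m^*$ can be computed in $O(W^2)$ steps within $W$ cells. The rest of the computation takes $O(m^{1/5})$ steps and cells. Hence Maker can force an accepting state before row $y$.
\end{proof}

Next we remove the prescribed order.

\begin{lemma}\label{lem:claim}
From a veto game one can compute a goal language $M$, all of whose words have length divisible by $12$, such that Maker wins the claiming game on $12N$ points exactly when he wins the veto game at length $N$.
\end{lemma}

\begin{proof}
Divide the points into \emph{boxes} $(\tau,i)$, one for each position $i$ of each tape $\tau$, in the order $(1,1),(2,1),(1,2),(2,2),\dots$. Each box has six points $a,b,t,x_0,x_1,x_2$. For a configuration $C$, let $[C]$ be the set that has $a,b,x_v$ in box $(\tau,i)$ whenever digit $i$ of tape $\tau$ is $v$. These are the \emph{used} boxes, and the first unused box of a tape is its \emph{next} box. The members of $M$ are:
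\begin{itemize}
\item the sets $[C]$ with $C\in F$;
\item for $C\in G_\tau$, the set $[C]$ together with either $\{a,t\}$ or $\{a,b,x_v,x_w\}$, $v\neq w$, in the next box of tape $\tau$.
\end{itemize}
The configuration can be read off box by box, so $M$ is regular. Every member of $M$ has the following property.
\begin{itemize}
\item[$(*)$] In each box that it meets, it consists either of $a,t$ or of $a,b$ and one or two points $x_v$. It also contains the point $a$ of every earlier box of that tape.
\end{itemize}

Suppose that Maker wins the veto game. Assume that it is his turn, that he holds $[C]$ for a winning configuration $C\in G_\tau$, and that all unused boxes are free. He claims $a$ in the next box of tape $\tau$, which forces Breaker to claim $t$. He then claims $b$. Breaker must claim some $x_v$, or else he gets two of the three. He treats $v$ as her veto and claims the point $x_w$ given by his strategy. Either he has now won, or Breaker must claim the last point of the box and the assumption holds again.

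Suppose instead that Breaker wins the veto game. Call a position \emph{orderly} if Maker holds $[C]$ for a configuration $C$ that is lost for him, Breaker holds the rest of the used boxes, and everything else is free. Then $[C]\notin M$, and the initial position is orderly. Let Maker claim a point $z$ of tape $\tau$ in an orderly position. Unless stated otherwise, $a,b,t,x_v$ refer to the next box of that tape.

If $z\ne a$, Breaker claims $a$ and wins by $(*)$.

If $z=a$ and $C\notin G_\tau$, Breaker claims $b$. Any member of $M$ that Maker can still reach is $[C']\cup\{a,t\}$, where $C'\in G_\tau$ agrees with $C$ on tape $\tau$. So $C'$ is strictly longer on the other tape. Maker therefore needs both $t$ and the point $a$ of the next box of the other tape, and Breaker gets one of them.

If $z=a$ and $C\in G_\tau$, Breaker claims $t$. By $(*)$ Maker must claim $b$, as otherwise she does. She claims $x_v$, where $v$ is her winning veto. If Maker now claims one of the two remaining points of the box, she claims the other and the position is orderly. If he claims a point $z'$ outside the box, she claims one of the two, and by $(*)$ he must claim the other. The result is an orderly position followed by Maker's move $z'$, and she applies the same three cases to $z'$.

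All the intermediate sets that Maker holds in the third case violate $(*)$. Hence he never reaches $M$.
\end{proof}

\section{Construction of the distance set}\label{sec:construction}

From here through Section~\ref{sec:far}, fix a goal language $M$ whose words all have even length.

\subsection{Patterns}

The symmetry between the players will be broken by the goal language
\[
Y=\{01,10,11\}^*\;1\;\{01,10,11\}^*.
\]

\begin{lemma}\label{lem:Y}
Maker wins the claiming game for $Y$ on any odd number of points. Any two members of $Y$ of the same length intersect.
\end{lemma}

\begin{proof}
Maker claims $1$ and then secures a point in each of the pairs $\{2,3\},\{4,5\},\dots$.

Suppose that $X,X'\in Y$ are disjoint, and let their unpaired $1$'s be at the odd positions $i<i'$. Since $X'$ meets $\{i,i+1\}$, it contains $i+1$. Since $X$ meets $\{i+1,i+2\}$, it contains $i+2$. Continuing in this way gives $i'\in X$, a contradiction.
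\end{proof}

A \emph{pattern with $k$ columns}, where $k\ge2$, is a subset of
\[
\{1,\dots,k\}\times\{-10,\dots,10\}.
\]
\emph{Row $h$} is the sequence $(1,h),\dots,(k,h)$. For $h>0$ we single out the \emph{tips}
\[
\ell_h=(1,-h),\qquad r_h=(k,h).
\]
\emph{Track $h$} is the sequence $(1,h),\dots,(k-1,h)$, and \emph{track $-h$} is the sequence $(k,-h),\dots,(2,-h)$. No track contains a tip. A pattern spells a binary word on each row and each track.

\begin{definition}
A pattern is \emph{wide} if it contains tips $\ell_h$ and $r_{h'}$ with $h+h'\ge17$. It is \emph{narrow} if all of the following hold.
\begin{enumerate}
\item[(N1)] Row $0$ is in $Y$.
\item[(N2)] For each of $\{1,4\}$, $\{2,5\}$, $\{-1,-4\}$, $\{-2,-5\}$, at least one of the two rows is in $Y$.
\item[(N3)] It contains $r_8$ or row $3$ is in $Y$; and it contains $\ell_8$ or row $-3$ is in $Y$.
\item[(N4)] It contains $r_6$ or $r_7$; and it contains $\ell_6$ or $\ell_7$.
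\item[(N5)] Track $6$ or track $-6$ is in $M$.
\end{enumerate}
A pattern is \emph{accepted} if it is wide or narrow.
\end{definition}

Condition (N5) carries the claiming game. Conditions (N1)--(N4) will defeat shifted and reflected copies. Wide patterns will let Red win on boards that are too long.

Acceptance is invariant under the reflection $(i,h)\mapsto(k+1-i,-h)$. Read column by column, a pattern is a word whose letters are subsets of $\{-10,\dots,10\}$. Regular languages are closed under reversal and Boolean operations, so the accepted patterns form a regular language.

Take a nondeterministic automaton for this language with one initial state $q_0$ and one accepting state $q_f$. Add two states $q_L,q_R$ and, for every letter, the transitions
\[
q_0\to q_R,\qquad q_R\to q_R,\qquad q_L\to q_L,\qquad q_L\to q_R,\qquad q_L\to q_f.
\]
The language is unchanged, because $q_L$ cannot be reached from $q_0$, and $q_f$ cannot be reached from $q_R$.

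\subsection{The periodic gadget}

We now define a graph on a set $\Lambda\subset\Z$ of \emph{sites}. It has period $P=20U$, where the unit $U$ is fixed below. For each index $i\in\Z$ there are $23$ \emph{slots}: the $21$ \emph{row slots} $R_{i,h}$ with $|h|\le10$, a \emph{transition slot} $T_i$, and a \emph{state slot} $Q_i$. The slots partition $\Lambda$.

The slot $R_{i,h}$ contains the \emph{public site} $iP+h$, which we identify with $(i,h)$. All other sites are \emph{private}. They come in labelled pairs of \emph{twins}, with one pair for each label and offset in Table~\ref{tab:pairs}.

\begin{table}[ht]
\begin{tabular}{lll}
\hline
Slot & Label & Offsets\\
\hline
$R_{i,h}$ & absent & $-2,\ 2$\\
$T_i$ & each transition $(q,\sigma,q')$ & $-2,\ 2$\\
$T_i$ & $(q_R,\varnothing,q_R)$ & $-3$\\
$T_i$ & $(q_L,\varnothing,q_L)$ & $3$\\
$Q_i$ & each state & $10$\\
$Q_i$ & $q_f$ & $-1$\\
$Q_i$ & $q_0$ & $21$\\
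\hline
\end{tabular}
\medskip
\caption{The twin pairs of index $i$.}
\label{tab:pairs}
\end{table}

Let $g$ be the number of pairs of one index, and number them $1,\dots,g$ in the same way for every index. This number is the \emph{type} of the pair. Put
\[
\delta=100^g,\qquad U=100^{2g+1}.
\]
The pair of index $i$, type $j$, and offset $\nu$ consists of the integers
\[
iP+\nu U+100^{g+j}\qquad\text{and}\qquad iP+\nu U+100^{g+j}+100^j.
\]
Both lie to the right of $iP+\nu U$, by at most $U/50$.

Any two sites in the same slot are adjacent. In addition, a site of $T_i$ with label $(q,\sigma,q')$ is adjacent to
\begin{itemize}
\item the sites of $Q_{i-1}$ not labelled $q$, and the sites of $Q_i$ not labelled $q'$;
\item the public site of $R_{i,h}$ if $h\notin\sigma$, and the private sites of $R_{i,h}$ if $h\in\sigma$.
\end{itemize}
There are no other edges. From now on, \emph{adjacent} and \emph{independent} refer to this graph. Twins are adjacent, and otherwise have the same neighbours. The forbidden distances are
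\[
S=\{1,\dots,50P\}\setminus\{\,|x-y| : x,y\text{ are non-adjacent sites}\,\}.
\]

Let $v_1,\dots,v_{2g}$ be the private sites of index $0$.

\begin{lemma}\label{lem:generic}
The gadget has the following properties.
\begin{enumerate}
\item[(a)] If $c_0+\sum_{j\ge1} c_jv_j\equiv0\pmod P$ for integers with $|c_0|\le60$ and $\sum_{j\ge1}|c_j|\le6$, then all the coefficients are zero.
\item[(b)] Twins are at most $\delta$ apart. A private site is more than $50\delta$ away from every other site except its twin.
\item[(c)] Let $x,y,x',y'$ be private sites, with $x,y$ of different types and $|(y-x)-(y'-x')|\le2\delta$. Then a translation by a multiple of $P$ takes the pairs of $x'$ and $y'$ to those of $x$ and $y$, respectively.
\item[(d)] A set of sites is legal if and only if it is independent.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), reduce modulo $U$. This gives a combination of $100^0,\dots,100^{2g}$ that is divisible by $100^{2g+1}$ and has coefficients of absolute value less than $100$. Its lowest nonzero coefficient would be divisible by $100$, so there is none. The coefficients of $100^j$ and $100^{g+j}$ then show that both twins of type $j$ have coefficient zero.

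Part (b) is immediate from the residues modulo $U$ and the fact that distinct pairs of one type are at least $P-\delta$ apart.

For (c), write $j(x)$ for the type of $x$. The number
\[
100^{g+j(y)}-100^{g+j(x)}-100^{g+j(y')}+100^{g+j(x')}
\]
is congruent modulo $U$ to an integer of absolute value at most $4\delta$. That integer is divisible by $100\delta$, so it is zero. Hence $j(x')=j(x)$ and $j(y')=j(y)$. Once $x'$ has been translated into the pair of $x$, we have $|y-y'|\le3\delta$, and (b) applies.

For (d), independent sets are legal by the definition of $S$. Conversely, let $x$ and $y$ be adjacent. Then $|x-y|<2P$, their residues modulo $P$ differ, and at least one of them is private. If $x'-y'=x-y$ for sites $x',y'$, then (a) gives $x'\equiv x$ and $y'\equiv y\pmod P$. By periodicity $x'$ and $y'$ are adjacent. Thus $|x-y|\in S$.
\end{proof}

In particular, no player can occupy both sites of a twin pair. This is what keeps the opponent from interfering with private sites.

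\begin{lemma}\label{lem:complete}
Let $k\ge2$, and let the board contain $[P+U/2,\,kP-U/2]$. Suppose that a player's pieces form exactly a pattern $X$ with $k$ columns. Whatever the opponent has done or does, the player can keep moving until he or she has $23k$ pieces, and until $23k+1$ if $X$ is accepted.
\end{lemma}

\begin{proof}
Choose a run on $X$ that starts at $q_0$. Take an accepting run if there is one, and the run through $q_R$ otherwise. In each of $Q_0,T_1,Q_1,\dots,Q_{k-1},T_k$, select a pair on the board with the label given by the run. If the run is accepting, select also the pair of offset $-1$ in $Q_k$. For each $(i,h)\notin X$ with $1\le i\le k$, select a pair of $R_{i,h}$ on the board.

Such pairs exist: we use offset $21$ in $Q_0$, offset $10$ in $Q_1,\dots,Q_{k-1}$, and one of the offsets $\pm2$ in the row and transition slots. The set $X$ together with either site from each selected pair is independent, hence legal. Each selected pair retains an empty site until the player uses it.
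\end{proof}

\section{The largest legal sets}\label{sec:largest}

Nothing obliges a player to stay in $\Lambda$. Call the sets $\pm\Lambda+a$, $a\in\Z$, \emph{frames}. We will show that a largest legal set lies in a single frame, beginning with a local statement.

\begin{lemma}\label{lem:local}
If $Z\subset\Z$ meets at least $23$ residue classes modulo $P$ and $Z-Z\subseteq\Lambda-\Lambda$, then $Z$ lies in exactly one frame.
\end{lemma}

\begin{proof}
Let $\Omega$ be the free abelian group with basis $1,e_1,\dots,e_{2g}$, and map it to $\Z/P\Z$ by $1\mapsto1$ and $e_j\mapsto v_j$. The residues of $\Lambda$ are the image of
\[
V=\{-10,\dots,10\}\cup\{e_1,\dots,e_{2g}\}.
\]
By Lemma~\ref{lem:generic}(a), a signed sum of at most six elements of $V$ maps to zero only if it is zero. Translate so that $0\in Z$, and lift each residue of $Z$ to an element of $V-V$. The resulting set $B$ has at least $23$ elements, contains $0$, and satisfies $B-B\subseteq V-V$.

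Ignore the coefficient of $1$ for the moment, and put $e_0=0$. Each nonzero element of the projection of $B$ is $e_i-e_j$ for a unique ordered pair $(i,j)$ with $i\neq j$. The difference of two distinct such elements has this form only if the two pairs agree in one coordinate. Pairs that agree two by two in some coordinate all agree in the same coordinate. So, after a translation and possibly a negation,
\[
B=\bigcup_{j=0}^{2g}(e_j+B_j),\qquad B_j\subset\Z.
\]
The condition $B-B\subseteq V-V$ gives $|B_j|\le21$ for all $j\geq 0$. For distinct $i,j\ge1$ it also gives
\[
B_0-B_j\subseteq[-10,10],\qquad B_i-B_j\subseteq\{0\}.
\]
When $B_0$ and $B_j$ are nonempty, we have $|B_0|+|B_j|\le|B_0-B_j|+1\le22$. As $|B|\ge23$, at least two of the sets $B_j$ with $j\ge1$ are nonempty. All nonempty ones then equal the same singleton $\{b\}$, and $B\subseteq V+b$. Hence $Z$ lies in a frame.

For uniqueness, consider the residues $v$ common to $\Lambda$ and a different frame $\pm\Lambda+a$. Each gives a representation $a\equiv v\mp v'$, and all these representations lift to the same element of $V\mp V$. If that element involves some $e_j$, there are at most two choices of $v$. If it does not, then $v$ is public, since a representation $a\equiv v-v$ would make the frames equal. So two distinct frames share at most $21$ residues.
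\end{proof}

From now on $n\ge10P$, and $\alpha$ denotes the largest size of a legal set on the path with $n$ vertices. The \emph{diameter} of a finite set $Z$ is $\max Z-\min Z$.

\begin{lemma}\label{lem:global}
Every legal set $Z$ of size $\alpha$ on the board lies in a frame and has diameter at least $8P$.
\end{lemma}

\begin{proof}
Cut the board into $b=\lceil n/P\rceil$ consecutive blocks of $P$ vertices, the last possibly shorter. A translate of the board contains $[P,bP]$, so Lemma~\ref{lem:complete} gives $\alpha\ge23b$.

Row and transition slots have diameter less than $P$, and state slots have diameter less than $2P$. An interval of $tP$ integers therefore meets at most
\begin{equation}\label{eq:count}
22(t+1)+(t+2)=23t+24
\end{equation}
slots. This bounds the size of a legal subset of a frame within such an interval.

Call a block \emph{rich} if it contains at least $23$ elements of $Z$. By Lemma~\ref{lem:local}, these elements determine a frame. If $z\in Z$ lies at most $49$ blocks away, its distances to them are less than $50P$, and so belong to $\Lambda-\Lambda$. Applying the lemma again shows that $z$ lies in the same frame.

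Group the rich blocks by joining any two whose indices differ by at most $49$. A \emph{cluster} is one such group together with the blocks between its members. Within a cluster, $Z$ lies in one frame. Suppose there are $\gamma$ clusters and $p$ blocks outside them. By \eqref{eq:count},
\[
23b\le|Z|\le23(b-p)+24\gamma+22p,
\]
so $p\le24\gamma$. This excludes $\gamma=0$, for which $p=b$. Consecutive clusters are separated by at least $49$ blocks, so $p\ge49(\gamma-1)$. It follows that $\gamma=1$ and $p\le24$. Every block is now within $49$ blocks of a rich one, so all of $Z$ lies in one frame.

Finally, $|Z|\ge230>23\cdot8+24$, so $Z$ does not fit in an interval of $8P$ integers.
\end{proof}

The next lemma is a converse to Lemma~\ref{lem:complete}: on a tight board, the extra piece requires an accepted pattern.

\begin{lemma}\label{lem:tight}
Let $k\ge2$, and let $Z$ be an independent set of diameter at most $(k-1)P+U$. Then $|Z|\le23k+1$. If equality holds, then after a translation by a multiple of $P$, the public sites of $Z$ form an accepted pattern with $k$ columns.
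\end{lemma}

\begin{proof}
The row and transition slots of index $i$ lie in $[iP-3U,iP+4U]$, and $Q_i$ lies in $[iP-U,iP+22U]$. So the row and transition slots that meet $Z$ have indices differing by at most $k-1$, and the state slots that meet $Z$ have indices differing by at most $k$. This gives $|Z|\le22k+(k+1)$.

In the case of equality, translate so that $Z$ meets $T_1,\dots,T_k$. Then $\min Z\le P+4U$ and $\max Z\ge kP-3U$, whence
\[
Z\subset[P-4U,\,kP+5U].
\]
This interval meets only $Q_0$ and the slots of index $1,\dots,k$, so $Z$ has a site in each of them. Within the interval, the only label in $Q_0$ is $q_0$ and the only label in $Q_k$ is $q_f$. By independence, the labels of $Z$ describe a run from $q_0$ to $q_f$ whose $i$th letter is $\{h\in[-10,10]: iP+h\in Z\}$.
\end{proof}

For other sizes, the public sites can be avoided altogether.

\begin{lemma}\label{lem:private}
Let $Z$ be a finite independent set of diameter at least $8P$ with $|Z|\not\equiv1\pmod{23}$. Then $J=[\min Z,\max Z]$ contains an independent set of at least $|Z|$ private sites.
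\end{lemma}

\begin{proof}
Since $J$ is longer than any slot, it meets a slot exactly when it meets the interval spanned by that slot. It then contains the leftmost or the rightmost site of the slot. In particular, $J$ contains an absent site of each row slot that it meets, and it meets $R_{i,h}$ only if it meets $T_i$.

Along the chain $\dots,Q_{i-1},T_i,Q_i,\dots$, both the leftmost and the rightmost sites increase. So the chain slots that meet $J$ are consecutive. The interval $J$ contains the rightmost site of the first of them, labelled $q_0$ or $(q_L,\varnothing,q_L)$. It also contains the leftmost site of the last, labelled $q_f$ or $(q_R,\varnothing,q_R)$.

In the intermediate chain slots, every label occurs in $J$. Indeed, if $J$ meets $T_i$ and $T_{i+1}$, it contains the sites of offset $10$ in $Q_i$. If it meets $Q_{i-1}$ and $Q_i$, it contains $[iP-2U,iP-U]$ or $[iP+2U,iP+3U]$. In the latter situation it also meets all the row slots of index $i$.

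Label the chain slots met by $J$ according to a run on empty letters, as follows:
\[
\begin{array}{ccl}
\text{first slot}&\text{last slot}&\text{run}\\ \hline
T&T&q_L\to\dots\to q_L\to q_R\to\dots\to q_R\\
T&Q&q_L\to\dots\to q_L\to q_f\\
Q&T\text{ or }Q&q_0\to q_R\to\dots\to q_R.
\end{array}
\]
If both end slots are state slots, leave out the last one. Take an absent site in each row slot met by $J$. This gives an independent set of private sites in $J$.

The set has a site in every slot that meets $J$, unless both end slots are state slots. In that case $J$ meets $23k+1$ slots for some $k$, and our set has $23k$ sites. The hypothesis then gives $|Z|\le23k$.
\end{proof}

\section{$n-1$ close to a multiple of $P$}\label{sec:near}

By Proposition~\ref{prop:mirror} we may assume that $n$ is odd. Whenever we write $n=(k-1)P+2e+1$, we take the board to be
\[
[P-e,\ kP+e].
\]
The reflection of this board acts on public sites by $(i,h)\mapsto(k+1-i,-h)$. As Blue moves first, he wins if he can place more pieces than Red, and Red wins if she can place as many as Blue.

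\begin{lemma}\label{lem:wide}
If $n=(k-1)P+2e+1$ with $k\ge2$ and $e\ge10$, then Red can place $23k+1$ pieces.
\end{lemma}

\begin{proof}
In her first two moves Red takes one site from each of $\{\ell_9,\ell_{10}\}$ and $\{r_9,r_{10}\}$, starting with the set in which Blue has played, if any. Her pattern is wide, and Lemma~\ref{lem:complete} applies.
\end{proof}

To obtain a narrow pattern, a player must conduct several claiming games at once. An \emph{arena} is a sequence of empty public sites on the board, together with a goal language for which Maker wins on that many points. A single site, with the goal of occupying it, is an arena. So is a row with goal $Y$, if $k$ is odd and the row lies on the board. A \emph{couple} consists of two disjoint arenas.

\begin{lemma}\label{lem:couples}
Suppose that all of a player's pieces are on public sites. Given disjoint couples, the player can reach the goal of one arena in each couple, even when moving second. When moving first, the player can also reach the goal of one further disjoint arena. Only these arenas are used, and no piece is added to an arena whose goal has been reached.
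\end{lemma}

\begin{proof}
Public sites are pairwise non-adjacent, so all the moves below are legal. If he moves first, the player starts in the further arena. When the opponent moves in an arena that he has started and not finished, he answers there. When the opponent enters an untouched couple, he starts the other arena of that couple. After any other move, he either continues an unfinished arena as though Breaker had passed, or starts an arena of an untouched couple. In every arena that he starts, he is thus following Maker's winning strategy.
\end{proof}

\begin{proposition}\label{prop:near}
Let $n=(k-1)P+2e+1\ge10P$ with $|e|\le U/2$. Then Blue wins if and only if $e=8$ and Maker wins the claiming game for $M$ on $k-1$ points.
\end{proposition}

\begin{proof}
For a set $Z$ on the board, define its \emph{trace at shift $s$} to be the pattern
\[
\{(i,h): 1\le i\le k,\ |h|\le10,\ iP+h+s\in Z\}.
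\]
By Lemmas~\ref{lem:global} and~\ref{lem:tight}, no player can place more than $23k+1$ pieces, and a player who places that many has an accepted trace at some shift. Reflected frames are included here, because acceptance is invariant under reflection. By Lemma~\ref{lem:complete}, a player who has only used public sites can place $23k$ pieces, and one more if these sites form an accepted pattern.

If a trace at shift $s$ contains $r_h$, then $h+s\le e$. If it contains $\ell_h$, then $h-s\le e$. Consequently,
\begin{equation}\label{eq:fit}
\text{a wide trace needs } e\ge9,\qquad\text{a narrow trace needs } |s|\le e-6.
\end{equation}
Below, ``Maker wins'' refers to the game for $M$ on $k-1$ points. When he does, $k$ is odd, and each track with goal $M$ is an arena.

\emph{Case 1: $e=8$ and Maker wins.} Conditions (N2)--(N5) describe nine disjoint couples, all disjoint from row $0$. By Lemma~\ref{lem:couples}, Blue builds a narrow pattern, so he can place $23k+1$ pieces.

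Suppose that Red does so too. By \eqref{eq:fit} she has a narrow trace at a shift $s$ with $|s|\le2$. If $s=0$, both players have a member of $Y$ in row $0$, contrary to Lemma~\ref{lem:Y}. If $s\in\{1,2\}$, her trace cannot contain $r_8$. By (N1) and (N3), she then has members of $Y$ in rows $s$ and $s+3$ of the board. By (N2), Blue has a member of $Y$ in one of those rows, which is again impossible. Negative shifts are symmetric. Hence Blue wins.

In all the remaining cases we show that Red wins.

\emph{Case 2: $e\le5$ or $e\ge10$.} If $e\le5$, there is no accepted trace, so $23k$ pieces are enough for Red. If $e\ge10$, she uses Lemma~\ref{lem:wide}.

\emph{Case 3: $e\in\{6,7\}$.} It suffices for Red to prevent a narrow trace by playing on public sites. If $k$ is even there is none, so let $k$ be odd. If a narrow trace contains $r_8$, then $e=7$ and $s=-1$, and (N4) shows that Blue holds both ends of the board. Otherwise he has members of $Y$ in rows $s$ and $s+3$, where $|s|\le1$. Red applies Lemma~\ref{lem:couples} to four couples: the two ends of the board, and the pairs of rows $\{-1,2\}$, $\{0,3\}$, $\{1,4\}$. By Lemma~\ref{lem:Y}, this excludes both possibilities.

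\emph{Case 4: $e\in\{8,9\}$ and Breaker wins.} On each of the tracks $\pm3,\dots,\pm9$, Red answers Blue's moves with Breaker's winning strategy. If $e=9$, she also answers a move in $\{\ell_8,r_8\}$ or in $\{\ell_9,r_9\}$ with the other site of that set. Whenever these rules prescribe no move, or a site that she already holds, she takes any empty public site. She disregards such spare pieces when consulting Breaker's strategy. She continues until the public sites are exhausted.

Blue never has a word of $M$ on any of these tracks. By \eqref{eq:fit} and (N5), he has no narrow trace. If he has a wide trace, then $e=9$ and he has two pieces at distance at least $(k-1)P+17$. They cannot be $\ell_9$ and $r_9$, so they are $\ell_9,r_8$ or $\ell_8,r_9$. Red then holds the other two of these four sites. Her pattern is wide, and she too can place $23k+1$ pieces.

\emph{Case 5: $e=9$ and Maker wins.} We show that Red can place $23k+1$ pieces. Suppose first that Blue does not open at an end of the board. By symmetry we may assume that he does not open at $r_8$. Red takes $\ell_9$ and then one of $r_8,r_9$, which gives a wide pattern.

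Otherwise we may assume that Blue opens at $\ell_9$. Red takes $r_9$. Unless Blue now takes $\ell_8$, she takes it and has a wide pattern. If he does take it, subtract $1$ from all coordinates. Then Blue holds $\ell_{10}$ and $\ell_9$, Red holds $r_8$, and it is her turn. The arenas of Case 1 lie on the board and contain no blue piece, and Red has already won the couple containing $r_8$. By Lemma~\ref{lem:couples} she builds a narrow pattern, and Lemma~\ref{lem:complete} applies in the new coordinates.
\end{proof}

\section{$n-1$ far from all multiples of $P$}\label{sec:far}

For the remaining lengths we do not compute $\alpha$. We show instead that Red can match Blue whatever its value is.

\begin{proposition}\label{prop:far}
Let $n\ge10P$ be odd, and suppose that $n-1$ differs from every multiple of $P$ by more than $U$. Then Red wins.
\end{proposition}

\begin{proof}
Suppose first that $\alpha=23k+1$ for some $k$, and write $n=(k-1)P+2e+1$. Here $k\ge10$, since $\alpha\ge230$. If $e\le9$, then Lemmas~\ref{lem:global} and~\ref{lem:tight} show that an accepted pattern with $k$ columns fits on the board. This forces $6\le e\le9$, contrary to the hypothesis. So $e\ge10$, and Red places $\alpha$ pieces by Lemma~\ref{lem:wide}.

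Now let $\alpha\not\equiv1\pmod{23}$. Call an independent set \emph{optimal} if it has size $\alpha$ and diameter at most $n-1$. By Lemma~\ref{lem:global}, each legal set of size $\alpha$ on the board is a translate or reflection of an optimal set. By Lemma~\ref{lem:private}, the interval spanned by any optimal set contains an optimal set of private sites.

Red will choose a translated or reflected copy of a private optimal set, and play once in each of its twin pairs. Blue cannot deny her a pair that lies entirely on the board. If some private optimal set has diameter at most $n-1-2\delta$, she can position it so that all its pairs lie on the board, and she wins.

We may therefore assume that every optimal set has diameter greater than $n-1-2\delta$. The two extreme sites of an optimal set are then within $2\delta$ of private sites, so they are private by Lemma~\ref{lem:generic}(b). They have different types, for otherwise $n-1$ would be within $3\delta$ of a multiple of $P$. By Lemma~\ref{lem:generic}(c), there are two twin pairs
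\[
\{x-\delta_1,\,x\}\quad\text{and}\quad\{y,\,y+\delta_2\},\qquad 0<\delta_1,\delta_2\le\delta,
\]
such that every optimal set, after translation by a multiple of $P$, begins in the first pair and ends in the second. Let $\lambda=y-x$, so that $\lambda\le n-1$. Fix a private optimal set. By Lemma~\ref{lem:generic}(b), its other $\alpha-2$ pairs lie strictly between $x$ and $y$.

Suppose that $n-1\ge\lambda+\delta_1$. After Blue's first move, Red takes an empty end of the board. She translates or reflects her set so that this end plays the role of $y$. All the other pairs then lie on the board, and she places $\alpha$ pieces. The case $n-1\ge\lambda+\delta_2$ is the same, with $x$ in place of $y$.

It remains to consider $n-1<\lambda+\min(\delta_1,\delta_2)$. Now every optimal set has diameter exactly $\lambda$. Number the board $1,\dots,n$, and let $Z$ be a legal set of size $\alpha$ on it. If $1\in Z$, then $1+\lambda\in Z$. Conversely, if $1+\lambda\in Z$, then this element is within $\delta$ of $\max Z$. Since $\max Z$ is private in its frame and $Z$ contains no twins, $\max Z=1+\lambda$, and so $1\in Z$. Thus $Z$ contains both or neither of $1$ and $1+\lambda$.

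Red positions her set with $x$ at $1$ and $y$ at $1+\lambda$. She takes one of these two vertices on her first move, and the other on her second move if it is still empty. If she gets both, she places $\alpha$ pieces. If not, she places $\alpha-1$, while Blue holds exactly one of the two vertices and cannot reach $\alpha$.
\end{proof}

\section{Hardness and undecidability}\label{sec:proofs}

Propositions~\ref{prop:mirror}, \ref{prop:near}, and~\ref{prop:far} together cover all long paths.

\begin{proposition}\label{prop:embed}
From a goal language $M$ whose words have even length, one can compute a finite set $S$ and an integer $P$ with the following property. For $n\ge10P$, we have $n\in\mathcal W(S)$ if and only if $n=jP+17$ for some $j$ such that Maker wins the claiming game for $M$ on $j$ points. \qed
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A language decidable in space $s$, where $s$ is at least the input length, is accepted by an alternating machine in time $O(s^2)$ \cite{CKS}. Passing to one tape at most squares the time again. So $A$ satisfies the hypothesis of Lemma~\ref{lem:machine}.

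Lemmas~\ref{lem:machine} and~\ref{lem:claim} give a goal language for which Maker wins on $j$ points exactly when $j=12dm$ and $m\in A'$, where $A'\subseteq A$ and $A\setminus A'$ is finite. For each $m\in A\setminus A'$, add the word $10\cdots0$ of length $12dm$ to the language. Now apply Proposition~\ref{prop:embed} and put $c=12dP$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
The problem is in \cclass{EXPSPACE}, since it can be solved in space $O(n\log n)$. By padding, there is an \cclass{EXPSPACE}-complete language $K\subseteq\{0,1\}^*$ that is decidable in space $O(2^{|w|/20})$ on input $w$. Let $m(w)$ be the integer with binary expansion $1w$, and apply Theorem~\ref{thm:main} to $A=\{m(w):w\in K\}$. Then $w\mapsto c\,m(w)+17$ is a polynomial-time reduction from $K$ to $\mathcal W(S)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:undec}]
Membership of $n$ in $\mathcal W(S)$ is decidable from $n$ and $S$, so both properties are in $\Sigma^0_2$. For hardness, we use the $\Sigma^0_2$-complete problem of deciding whether a given Turing machine enumerates a finite set \cite{Soare}. Given such a machine, let
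\[
A=\{2^j:\text{the machine enumerates a new element at step } j\}.
\]
We can compute a one-tape deterministic machine that decides $A$ in time polynomial in $\log m$. Lemmas~\ref{lem:machine} and~\ref{lem:claim} and Proposition~\ref{prop:embed} then compute $S$ and $c$ such that $\mathcal W(S)$ differs from $\{cm+17:m\in A\}$ in only finitely many elements. If the enumerated set is finite, then so is $\mathcal W(S)$. Otherwise $\mathcal W(S)$ is infinite and has unbounded gaps, so it is not eventually periodic.
\end{proof}

\section{Conclusion and Future Work}

A single distance game can be \cclass{EXPSPACE}-complete from the empty path when the length is given in binary, although the second player wins the same game on all long cycles. No algorithm can tell from the forbidden distances whether the outcomes on paths settle into a period. Our construction relies on the fact that a player can hinder the opponent only by occupying a vertex, which makes twin pairs safe. There is no counterpart of this in the impartial games.

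\begin{openProblem}
Is there a finite set $S$ for which the outcomes of \gDistance{S}{S} on uncoloured paths are not eventually periodic?
\end{openProblem}

The largest forbidden distance in our games can be exponential in the size of the automaton, and the sets $S$ are far from the intervals considered in \cite{BHHH}. It would be interesting to know where aperiodicity begins.

\begin{openProblem}
What is the smallest size of a set $S$ for which $\mathcal W(S)$ is not eventually periodic? Is $\mathcal W(S)$ eventually periodic whenever $S$ is a union of two intervals?
\end{openProblem}

\begin{thebibliography}{99}

\bibitem{BS}
L.~Babai and V.~T. S\'os.
Sidon sets in groups and induced subgraphs of Cayley graphs.
\emph{European J. Combin.}, 6:101--114, 1985.

\bibitem{NoGo}
K.~Burke, A.~Davies, and C.~Tennenhouse.
Winning and losing NoGo is PSPACE-complete.
arXiv:2611.33127, 2026.

\bibitem{BurkeHearn}
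K.~Burke and R.~A. Hearn.
PSPACE-complete two-color planar placement games.
\emph{Internat. J. Game Theory}, 48:393--410, 2019.

\bibitem{BHHH}
K.~Burke, S.~Heubach, M.~A. Huggan, and S.~Huntemann.
Keeping your distance is hard.
In \emph{Games of No Chance 6}, MSRI Publications 71, 2025. arXiv:1605.06801.

\bibitem{BurkeTennenhouse}
K.~Burke and C.~Tennenhouse.
Col is PSPACE-complete on triangular grids.
arXiv:2501.06574, 2025.

\bibitem{CKS}
A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer.
Alternation.
\emph{J. ACM}, 28:114--133, 1981.

\bibitem{Chlebus}
B.~S. Chlebus.
Domino-tiling games.
\emph{J. Comput. System Sci.}, 32:374--392, 1986.

\bibitem{CGV}
B.~Codenotti, I.~Gerace, and S.~Vigna.
Hardness results and spectral techniques for combinatorial problems on circulant graphs.
\emph{Linear Algebra Appl.}, 285:123--142, 1998.

\bibitem{Fenner}
S.~A. Fenner, D.~Grier, J.~Messner, L.~Schaeffer, and T.~Thierauf.
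Game values and computational complexity: An analysis via black-white combinatorial games.
Electronic Colloquium on Computational Complexity, Report TR15-021, 2015.

\bibitem{Fink}
A.~Fink.
Lattice games without rational strategies.
\emph{J. Combin. Theory Ser. A}, 119:450--459, 2012.

\bibitem{GI}
D.~Gottesman and S.~Irani.
The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems.
\emph{Theory Comput.}, 9:31--116, 2013.

\bibitem{GuySmith}
R.~K. Guy and C.~A.~B. Smith.
The $G$-values of various games.
\emph{Proc. Cambridge Philos. Soc.}, 52:514--526, 1956.

\bibitem{HuntemannNash}
S.~Huntemann and L.~A. Nash.
The polynomial profile of distance games on paths and cycles.
arXiv:2111.09349, 2021.

\bibitem{HN}
S.~Huntemann and R.~J. Nowakowski.
Doppelg\"anger placement games.
\emph{Recreat. Math. Mag.}, (1):55--61, 2014.

\bibitem{LW}
U.~Larsson and J.~W\"astlund.
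From heaps of matches to the limits of computability.
\emph{Electron. J. Combin.}, 20(3):P41, 2013.

\bibitem{MT}
P.~Marcus and I.~T\"orm\"a.
Winning sets of regular languages: Descriptional and computational complexity.
arXiv:2105.00452, 2021.

\bibitem{RW}
M.~L. Rahman and T.~Watson.
6-uniform Maker-Breaker game is PSPACE-complete.
\emph{Combinatorica}, 43:595--612, 2023.

\bibitem{Schaefer}
T.~J. Schaefer.
On the complexity of some two-person perfect-information games.
\emph{J. Comput. System Sci.}, 16:185--225, 1978.

\bibitem{Soare}
R.~I. Soare.
\emph{Recursively Enumerable Sets and Degrees}.
Springer, 1987.

\end{thebibliography}

\end{document}
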